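\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks
\title{Capacity of Molecular Diffusion Networks at High Intensity: A Geometric Max-Flow Min-Cut Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The capacity regions of several classes of diffusion networks are determined under the continuous-time LTI-Poisson model, to first order as the molecule release rate $\alpha$ grows with the network fixed. The medium is smooth and connected, and may be non-uniform and contain drift, degradation and obstacles. A cut is shown to carry at most $\frac{(\log\alpha)^3}{12\pi}\big(\sum_k\delta_k^{-2}+o(1)\big)$ nats per second. Barring ties, $\delta_1+\dots+\delta_k$ is the least total geodesic length of a matching of $k$ outlets to $k$ sensors across the cut. This bound is attained for multi-source multicast and for single-source broadcast, with any number of relays. The first-order region is also found for the two-user interference channel, and for single-hop networks of any size with single-sensor receivers, provided that each transmitter has a separate nearest outlet for each receiver. Finally, if the link lengths are rationally independent, each of $K$ single-outlet users sharing one molecule type can obtain half of its interference-free capacity.
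\end{abstract}

\section{Introduction}
In molecular communication (MC), nano-machines exchange messages by releasing molecules that diffuse through a fluid. The intended applications involve many devices in one medium. One would therefore like to know how many nats per second such a network can carry, and how the answer depends on the medium and on the positions of the nodes. The difficulties are long memory, non-negative inputs, signal-dependent noise and the indistinguishability of molecules from different sources (see the survey \cite{Survey}).

Arjmandi, Aminian, Gohari, Nasiri Kenari and Mitra \cite{Source} formulated this problem through the \emph{LTI-Poisson} network, in which a linear time-invariant system is followed by Poisson counting. For a given slot duration and finite memory, they bounded the capacity region of a single-hop network from both sides by regions of block memoryless networks. These regions still have to be evaluated, and the explicit bounds of \cite{Source} concern the point to point channel. The geometry enters only through a list of hitting probabilities.

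Other capacity results for a single diffusive link include the macroscopic analysis of \cite{Pierobon}, the scaling laws of \cite{Eckford}, and the polylogarithmic lower bounds of \cite{Farsad} for particles with controlled lifetime. Among multi-terminal problems, multiple access with ligand receptors is treated in \cite{Ligand} and relaying schemes in \cite{Einol,Ahmad}. Interference alignment with reacting molecule types is proposed in \cite{Farahnak}. Exact regions are known for the memoryless Poisson multiple access channel (MAC) \cite{LapidothShamai} and for certain Poisson networks whose pulses arrive after deterministic delays \cite{Li}. Neither of these two models has the random delays of diffusion. We are not aware of matching explicit inner and outer bounds for networks that retain the full memory of diffusion.

We obtain such bounds when the release rate $\alpha$ is large. A diffusive link attenuates frequency $\omega$ exponentially in $\sqrt\omega$, as does a twisted pair \cite{Kalet}, so Gaussian water-filling suggests rates of order $(\log\alpha)^3$. Our starting point is that the exponent is a geodesic length, and that every minor of the transfer matrix has a length in the same sense. The results are as follows.
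\begin{itemize}
\item We assign a value to each cut. For smooth connected media, and barring ties, it is computed from shortest matchings in the metric defined by the diffusion coefficient (Theorem \ref{thm:geo}).
\item We prove a strong converse for every cut, allowing adaptive encoders, unbounded peaks and zero background noise. It is tight to first order for multicast and broadcast through arbitrary relays (Theorem \ref{thm:cut}). This covers the MIMO, MAC, broadcast and relay channels.
\item We find the first-order region of the single-hop network of \cite{Source}, with a message for every transmitter-receiver pair, when receivers have one sensor and transmitters have a separate nearest outlet for each receiver (Theorem \ref{thm:hop}). We do the same for the two-user interference channel with no such condition (Theorem \ref{thm:ic}).
\item For $K$ users with one outlet and one sensor each and rationally independent lengths, everyone can get half of the interference-free capacity. For many users in a bounded region of a uniform medium with clear lines of sight, the sum rate cannot be substantially larger (Theorem \ref{thm:half}).
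\end{itemize}

The coding arguments adapt known ones for Gaussian and deterministic networks, and are credited where they are used. The new ingredients are the cut value and the comparison of the Poisson network with two such simpler networks. Logarithms are natural, and we write
$$L=\log\alpha,\qquad \Gamma=\frac{L^3}{12\pi}.$$

Section \ref{sec:model} gives the model and Section \ref{sec:geo} relates it to the medium. Sections \ref{sec:relay} and \ref{sec:hop} state the results for relay networks and single-hop networks. All proofs are in the appendices.

\section{System Model}\label{sec:model}
A network has finitely many nodes. Each node owns a finite, possibly empty, set of \emph{outlets} and of \emph{sensors}. All molecules are identical. The input of outlet $i$ is a non-negative measure $X_i$ on $[0,T]$, and molecules leave it as a Poisson process with this intensity. Such a molecule is absorbed by sensor $j$ after a delay in $dt$ with probability $h_{ji}(t)\,dt$. Thus sensor $j$ records a point process $Y_j$ with intensity
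\begin{equation}\label{eq:model}
\Lambda_j(t)=\lambda_0+\sum_i (h_{ji}*X_i)(t),
\end{equation}
where $\lambda_0$ is the background noise. This is the network of \cite{Source} in continuous time, with no truncation of the memory and with relays allowed.

Messages are independent and uniform. Each originates at one node and is wanted by one or more other nodes. The inputs of a node are causal functions of its messages and of its sensors' records, so \eqref{eq:model} is in general a conditional intensity. The kernels are known to all nodes. For every realization we require $X_i([0,T])\le\alpha T$. If there is a peak constraint $\mathsf A<\infty$, then $X_i$ must also have a density bounded by $\mathsf A$. The parameters $\mathsf A$ and $\lambda_0$ may depend on $\alpha$ in any way subject to
$$\alpha\le\mathsf A\le\infty,\qquad 0\le\lambda_0\le\alpha .$$
The capacity region $\mathcal C_\alpha$ is the closure of the set of rates, in nats per second, achievable with vanishing average error probability as $T\to\infty$. Limits of regions are taken in Hausdorff distance as $\alpha\to\infty$.

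\begin{remark}\label{rem:slot}
Our converses allow impulsive inputs, so they apply to the slotted model for every slot duration. Our achievability results remain valid with slots of duration at most $1/\alpha$ (see Appendix \ref{app:sandwich}).
\end{remark}

\emph{Diffusive networks:} Let $\mathcal A$ be the ring of functions that are analytic and bounded in some half-plane $\Re z\ge c$. Define the \emph{length} of $\Phi\in\mathcal A$ by
$$\ell(\Phi)=-\limsup_{x\to+\infty}x^{-1}\log|\Phi(x)|.$$
We use the Phragm\'en--Lindel\"of and Ahlfors--Heins theorems \cite{AH}, \cite[Chs.~6, 7]{Boas} in the following form. If $\Phi\not\equiv0$, then $\ell(\Phi)<\infty$,
\begin{equation}\label{eq:PL}
|\Phi(z)|\le Ce^{-\ell(\Phi)\Re z}
\end{equation}
in the half-plane, and there is a set $E$ with $\int_E d\omega/\omega<\infty$ such that
\begin{equation}\label{eq:AH}
\log|\Phi(\sqrt{\ii\omega})|=-(\ell(\Phi)+o(1))\sqrt{\omega/2},\qquad \omega\to\infty,\ \omega\notin E.
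\end{equation}
Hence lengths add under multiplication. The length of a sum is at least that of its shortest term, with equality if this term is unique.

\begin{definition}
A network is \emph{diffusive} if every kernel $h_{ji}$ is positive and continuous on $(0,\infty)$, and
$$H_{ji}(z)=\int_0^\infty h_{ji}(t)e^{-z^2t}\,dt$$
agrees for large real $z$ with an element of $\mathcal A$ of positive length $\ell_{ji}$.
\end{definition}

For example, first passage over a distance $d$ with diffusion coefficient $D$ has $H(z)=e^{-zd/\sqrt D}$ and length $d/\sqrt D$. In a diffusive network, the Fourier transform of a kernel is $\hat h_{ji}(\omega)=H_{ji}(\sqrt{\ii\omega})$ for large $|\omega|$. Therefore
\begin{equation}\label{eq:decay}
|\hat h_{ji}(\omega)|\le Ce^{-\ell_{ji}\sqrt{|\omega|/2}},
\end{equation}
and $h_{ji}$, extended by zero, is smooth and bounded.

\begin{definition}
A \emph{link matrix} $H$ has rows attached to sensors, columns attached to outlets, and entries equal to the corresponding $H_{ji}$ or to zero. Let $\tau_k$ be the least length of a $k\times k$ minor of $H$, and let $\tau_0=0$. The \emph{value} of $H$ is
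$$F(H)=\sum_{k=1}^{\operatorname{rank}H}\delta_k^{-2},\qquad \delta_k=\tau_k-\tau_{k-1}.$$
\end{definition}

We will see in Lemma \ref{lem:sum} that $0<\delta_1\le\delta_2\le\cdots$.

\section{Geometry of the Medium}\label{sec:geo}
By a \emph{smooth medium} we mean a connected open set $\Omega\subset\mathbb R^n$, bounded or not, with smooth compact boundary. Some boundary components are perfectly absorbing sensors and the others reflect. Molecules move with generator
$$\cL=\nabla\cdot(D(x)\nabla)+v(x)\cdot\nabla-\kappa(x).$$
Here $D$ is symmetric and uniformly positive definite, $v$ is the drift and $\kappa\ge0$ is the degradation rate. These coefficients and all their derivatives are bounded. Outlet $i$ releases molecules at positions with a density $f_i\in C_c^\infty(\Omega)$.

\begin{theorem}\label{thm:geo}
Every network in a smooth medium is diffusive, with
\begin{equation}\label{eq:geo}
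\ell_{ji}=\inf_\gamma\int\sqrt{\dot\gamma^{\mathsf T}D(\gamma)^{-1}\dot\gamma}\;dt,
\end{equation}
where $\gamma$ ranges over paths in $\Omega$ from the support of $f_i$ to sensor $j$. For a link matrix, $\tau_k$ is at least the least total length of a matching of $k$ columns to $k$ rows. Equality holds if some shortest $k$-matching is the only shortest matching between its own endpoints.
\end{theorem}

The proof is in Appendix \ref{app:geo}. In the absence of ties, the value of a cut is therefore found by solving assignment problems, and it does not depend on drift or degradation. The capacity theorems below are stated in terms of $F$ and hold with or without ties.

\begin{example}
Take two parallel links of length $\ell$ whose cross links are longer than $\ell$, by however little. Then $\delta_1=\delta_2=\ell$ and $F=2/\ell^2$. For the lengths $\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)$, the best pair of links avoids the shortest link. We get $\delta_1=1$, $\delta_2=3$ and $F=10/9$.
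\end{example}

\section{Capacity of Relay Networks}\label{sec:relay}
For a set $S$ of nodes, let $H_S$ be the matrix from the outlets in $S$ to the sensors outside $S$. For a rate vector $r$, let $r(S)$ be the total rate of the messages that originate in $S$ and are wanted outside $S$. Put
$$\mathcal R_{\rm cut}=\{r\ge0:\ r(S)\le F(H_S)\ \text{for all }S\}.$$

\begin{theorem}\label{thm:cut}
Consider a diffusive network.
\begin{enumerate}
\item[(a)] Let $\eta>0$ and let $\alpha$ be large enough. For any set of messages, codes with $R(S)\ge(F(H_S)+\eta)\Gamma$ for some $S$ have error probability tending to one as $T\to\infty$.
\item[(b)] Suppose that all messages are wanted by the same set of nodes (multicast), or that all originate at one node and each is wanted by a single node (broadcast). Then $\mathcal C_\alpha/\Gamma\to\mathcal R_{\rm cut}$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:cut} contains the proof. For a single message, the theorem reads
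$$C=\frac{(\log\alpha)^3}{12\pi}\Big(\min_{S}\sum_k\delta_k(H_S)^{-2}+o(1)\Big),$$
where $S$ ranges over the cuts separating the source from the destination.

\begin{corollary}\label{cor}
In a diffusive network with one outlet per transmitter and one sensor per receiver, the limit of $\mathcal C_\alpha/\Gamma$ is as follows.
\begin{enumerate}
\item For a single link it is $[0,\ell^{-2}]$.
\item For a MAC or a broadcast channel with link lengths $\ell_u$, it is given by $\sum_{u\in S}r_u\le\max_{u\in S}\ell_u^{-2}$ for all non-empty sets $S$ of users.
\item For source $1$, relay $2$ and destination $3$, the largest rate is $\max\{\ell_{31}^{-2},\min(\ell_{21}^{-2},\ell_{32}^{-2})\}$.
\end{enumerate}
\end{corollary}

\begin{remark}
As in \cite{Source}, the proof places the network between an enhanced and a depreciated one. Here the enhanced network is deterministic and additive over the integers, like the discrete superposition model of \cite{Anand}. Its quantizer has to follow the recent release level, because a quiet period lowers the Poisson noise. The depreciated network is linear with bounded noise. On it we use random relay maps as in \cite{ADT}, and for broadcast we add pruning and binning in the spirit of \cite{Anand,KRV}.
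\end{remark}

\section{Capacity of Single-Hop Networks}\label{sec:hop}
In this section every node is either a transmitter or a receiver, as in \cite{Source}.

\subsection{Networks with a message for every pair}
Let there be $s$ transmitters and $d$ receivers, with a message from each transmitter $u$ to each receiver $v$.

\begin{theorem}\label{thm:hop}
Consider a diffusive network in which every receiver has one sensor. Suppose that every transmitter $u$ has distinct outlets $o(u,1),\dots,o(u,d)$ such that $o(u,v)$ is strictly nearer to receiver $v$ than all other outlets of $u$. Then $\mathcal C_\alpha/\Gamma$ converges to the set of $r\ge0$ satisfying
$$\sum_{u\in S}r_{uv}\le\max_{u\in S}\ell_{v,o(u,v)}^{-2}$$
for every receiver $v$ and every non-empty set $S$ of transmitters.
\end{theorem}

This is proved in Appendix \ref{app:hop}. Each receiver obtains the MAC region that it would have if no messages were sent to the others. No lower bound on the spacing of the outlets is needed.

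\subsection{Interference channels}
Let transmitter $u$ have a message for receiver $u$ only. Write $H_{vu}$ for the matrix from transmitter $u$ to receiver $v$. For $\{u,v\}=\{1,2\}$ define
\begin{align*}
a_u&=F\begin{pmatrix}H_{uu}\\H_{vu}\end{pmatrix}-F(H_{vu}),& b_u&=F(H_{uu}),\\
e_u&=F\begin{pmatrix}H_{uu}&H_{uv}\\H_{vu}&0\end{pmatrix}-F(H_{vu}),& g_u&=F\begin{pmatrix}H_{uu}&H_{uv}\end{pmatrix}.
\end{align*}

\begin{theorem}\label{thm:ic}
For a diffusive two-user interference channel with any numbers of outlets and sensors, $\mathcal C_\alpha/\Gamma$ converges to the set of $(r_1,r_2)$ for which there are $c_1\in[0,r_1]$ and $c_2\in[0,r_2]$ with
\begin{equation}\label{eq:HK}
r_u-c_u\le a_u,\qquad r_u\le b_u,\qquad r_u-c_u+c_v\le e_u,\qquad r_u+c_v\le g_u
\end{equation}
for both choices of $(u,v)$.
\end{theorem}

The region has the Han--Kobayashi form \cite{HK,CMG}. The proof, in Appendix \ref{app:ic}, places the private signals at the noise level as in \cite{ETW,TT}, and applies the converse technique of \cite{EGC} to the enhanced network.

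\begin{example}
With single outlets and sensors, direct lengths $\ell$ and cross lengths $x\ell$, the largest symmetric rate $r$ satisfies
$$\ell^2r=\begin{cases}\min\{1,\frac1{2x^2}\},&x\le1,\\[2pt] \min\{1-\frac1{2x^2},\ 1-\frac1{x^2}+\frac1{(2x-1)^2}\},&x\ge1.\end{cases}$$
\end{example}

\begin{theorem}\label{thm:half}
Consider a diffusive $K$-user interference channel with one outlet and one sensor per user.
\begin{enumerate}
\item[(a)] If the $K^2$ lengths $\ell_{vu}$ are linearly independent over the rationals, then the rates $R_v=(\frac12\ell_{vv}^{-2}-o(1))\Gamma$ are simultaneously achievable.
\item[(b)] Suppose that all $\ell_{vv}$ lie in an interval $[\ell_-,\ell_+]$ with $\ell_->0$. Suppose also that there are points $\zeta_v$ in a ball of radius $\rho$ in $\mathbb R^3$ with $|\ell_{vu}-\ell_{v'u}|\le\|\zeta_v-\zeta_{v'}\|$ for all $u,v,v'$. Then the sum capacity satisfies
$$\limsup_{\alpha\to\infty}\frac{C_{\rm sum}}{\Gamma}\le\frac12\sum_{v=1}^K\ell_{vv}^{-2}+C K^{4/5},$$
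where $C$ depends only on $\ell_-,\ell_+$ and $\rho$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:half} gives the proof. Part (a) uses the monomial construction of Cadambe and Jafar \cite{CJ}, and part (b) uses the bottleneck idea of \cite{Jafar}.

\begin{remark}
Take equal spherical sensors and equal spherical outlets in a uniform three-dimensional medium, with clear lines of sight. The condition on the points $\zeta_v$ holds for the sensor centers divided by $\sqrt D$. Rational independence holds for almost every such placement, since a non-trivial combination of the distances is a non-constant analytic function of the positions. Thus, when $\alpha\to\infty$ is taken first, the sum capacity grows linearly in $K$ with a single molecule type.
\end{remark}

\section{Conclusions}
We determined the first-order capacity regions of multicast and broadcast relay networks, of two-user interference channels, and of a class of single-hop networks of arbitrary size. In each case the medium enters only through the lengths of the minors of the transfer matrix, which in the absence of ties are lengths of shortest matchings. The results are asymptotic, and we make no claim about their accuracy at moderate release rates. For three or more single-outlet users with rationally independent lengths, Theorem \ref{thm:half} and Corollary \ref{cor} give the region within a factor of two. Its exact shape remains open.

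\appendices
\section{Proof of Theorem \ref{thm:geo}}\label{app:geo}
The kernel $h_{ji}(t)$ is the flux through sensor $j$ of the solution of the forward equation started from $f_i$. It is continuous, and it is positive by the strong maximum principle and Hopf's lemma. Write $\ell$ for the right side of \eqref{eq:geo}.

\textbf{Analyticity:} Realize $\cL$ on $L^2(\Omega)$ with the absorbing and reflecting boundary conditions, and let $a(\cdot,\cdot)$ be the sesquilinear form of $-\cL$. For $\|u\|=1$ and $\xi^2=\int D\nabla u\cdot\nabla\bar u$, we have $|a(u,u)-\xi^2|\le C(1+\xi)$. If $\Re z\ge c$, then
$$|z^2+\xi^2|=|z+\ii\xi|\,|z-\ii\xi|\ge c\max(c,\xi).$$
So $|z^2+a(u,u)|\ge1$ when $c$ is large. The connected set $\{z^2:\Re z\ge c\}$ contains all large positive numbers and has distance at least one from the numerical range of $\cL$. Hence the resolvent $\mathsf R_s=(s-\cL)^{-1}$ is analytic there, with norm at most one \cite[Thm.~V.3.2]{Kato}.

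For small $\epsilon>0$, let $\chi$ be smooth, equal to one near sensor $j$, and supported within distance $\epsilon$ of it. The Laplace transform of the absorption time at $j$, as a function of the starting point, is $\chi+\mathsf R_s(\cL-s)\chi$. Using $s\mathsf R_s\chi=\chi+\cL\mathsf R_s\chi$ and $f_i\chi=0$, we get
\begin{equation}\label{eq:res}
H_{ji}(z)=\int f_i\,\mathsf R_{z^2}(\cL\chi)-\int(\cL^*f_i)\,\mathsf R_{z^2}\chi .
\end{equation}
Thus $H_{ji}\in\mathcal A$.

\textbf{Length:} We use exponential weights as in \cite{Davies}. Let $x>0$ be large, let $\rho$ be the distance to sensor $j$ truncated at $\ell$, and put $\phi=(1-\epsilon)x\rho$. Since $D\nabla\rho\cdot\nabla\rho\le1$,
$$\Re a(e^{-\phi}u,e^\phi u)\ge-(1-\epsilon)^2x^2-Cx\qquad\text{for }\|u\|=1 .$$
Therefore $\|e^\phi\mathsf R_{x^2}e^{-\phi}\|\le1$, and \eqref{eq:res} gives $H_{ji}(x)\le Ce^{-(1-\epsilon)(\ell-\epsilon)x}$.

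In the other direction, apply the small-time large deviation lower bound \cite{Varadhan} to a thin tube around a nearly shortest path, continued slightly past the surface of the sensor. For small $t$, it shows that absorption at $j$ occurs by time $t$ with probability at least $e^{-(\ell+\epsilon)^2/(4t)}$. Taking $t=(\ell+\epsilon)/(2x)$ gives $H_{ji}(x)\ge e^{-(\ell+\epsilon)x}$. This proves \eqref{eq:geo}.

Finally, a minor is a signed sum over matchings, and the length of each term is the total length of its matching. The claims about $\tau_k$ follow from the rule for the length of a sum.

\section{Properties of Diffusive Kernels}\label{app:kernel}
From now on fix $\epsilon\in(0,1/4)$ and let $\alpha$ be large. Constants and the symbols $O(\cdot)$, $o(\cdot)$ may depend on the network and on fixed parameters such as $\epsilon$, but not on $T$ or the inputs. In $O(\epsilon)$ the constant depends on the network only. We let $\epsilon\to0$ at the end of each proof.

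Let $E$ be the union of the exceptional sets in \eqref{eq:AH} for the finitely many functions used in a given proof, including all non-zero minors of its link matrices. Put $\omega^*=8L^2/\min\ell_{ji}^2$. For a period $B$, let $\omega_k=2\pi k/B$. Call $k$ \emph{good} if $\omega_k\in[L^{3/2},\omega^*]\setminus E$. For a link matrix $H$, let $\hat H_k$ be its matrix of Fourier transforms at $\omega_k$.

\begin{lemma}\label{lem:sum}
We have $0<\delta_1\le\delta_2\le\cdots$. One can choose $B=B(\alpha)\in[1/\epsilon,2/\epsilon]$ so that all but $o(L^2)$ of the $k\ge1$ with $\omega_k\le\omega^*$ are good. For this $B$, and for $P=\alpha^{\beta+o(1)}$ with $0<\beta\le2$,
\begin{equation}\label{eq:sum}
\sum_k\log\det(I+P\hat H_k\hat H_k^*)=B\Gamma\big(\beta^3F(H)+o(1)\big),
\end{equation}
whether the sum is over all $k\ge1$ or over the good $k$.
\end{lemma}
\begin{proof}
The product of the $m$ largest singular values of a matrix is within constant factors of the largest modulus of an $m\times m$ minor. By \eqref{eq:AH}, for $m\le\operatorname{rank}H$ the $m$-th singular value at frequency $\omega\notin E$ satisfies
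$$s_m^2=\exp\big(-(\delta_m+o(1))\sqrt{2\omega}\big).$$
The other singular values vanish for large $\omega$. This orders the $\delta_m$, and $\delta_1\ge\min\ell_{ji}$.

Let $E'=E\cap[0,\omega^*]$. Since $E$ has finite logarithmic measure, $|E'|=o(L^2)$. With $\nu_0=\pi\epsilon$,
$$\int_{\nu_0}^{2\nu_0}\#\{k:k\nu\in E'\}\,d\nu=\int_{E'}\ \sum_{k:\ \nu_0\le\omega/k\le2\nu_0}\frac1k\ d\omega\le2|E'|.$$
So a suitable spacing $\nu=2\pi/B$ exists.

By \eqref{eq:decay}, each term of \eqref{eq:sum} is $O(L)$, and the terms above $\omega^*$ add up to $o(1)$. A good term equals $\sum_m(\beta L-\delta_m\sqrt{2\omega_k})^++o(L)$. Comparing the sum with
$$\frac B{2\pi}\int_0^\infty(\beta L-\delta\sqrt{2\omega})^+d\omega=\frac{B\beta^3L^3}{12\pi\delta^2}$$
completes the proof.
\end{proof}

The next lemma controls the infinite memory.

\begin{lemma}\label{lem:tail}
There is a summable sequence $(\gamma_m)_{m\ge1}$ such that every kernel extends analytically to the complex $\frac14$-neighborhood of $[1,\infty)$ and is bounded by $\gamma_m$ on the $\frac14$-neighborhood of $[m,m+1]$.
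\end{lemma}
\begin{proof}
Let $h$ be a kernel. By \eqref{eq:PL}, for large $\omega_0$ its Laplace transform is analytic and $O(e^{-c\sqrt{|s|}})$ in the region $|\arg s|\le7\pi/8$, $|s|\ge\omega_0/2$. Let $\chi$ be smooth, equal to one on $[-\omega_0,\omega_0]$ and supported in $[-2\omega_0,2\omega_0]$. Write $h=h*\check\chi+h_1$, where $\check\chi$ is the inverse Fourier transform.

In the strip $|\operatorname{Im}t|\le1/4$ we have $|\check\chi(t)|\le C/(1+|t|^2)$. As $h$ is integrable, $h*\check\chi$ has the required property. For real $t$,
$$-t^2h_1(t)=\frac1{2\pi}\int\big((1-\chi)\hat h\big)''(\omega)\,e^{\ii\omega t}\,d\omega .$$
In the variable $s=\ii\omega$, rotate the parts $|\omega|\ge2\omega_0$ of the contour to the rays $\pm2\ii\omega_0+e^{\pm3\pi\ii/4}[0,\infty)$. Cauchy's estimates for the second derivative justify this. The resulting integral is analytic and bounded for $\Re t\ge3/4$, $|\operatorname{Im}t|\le1/4$. Hence $|h_1(t)|\le C/|t|^2$ there.
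\end{proof}

We also use two facts from linear algebra. First, if $\Sigma=(P^{-1}I+M'^*M')^{-1}$, then
\begin{equation}\label{eq:det}
\det(I+M\Sigma M^*)=\frac{\det\big(I+P(M^*M+M'^*M')\big)}{\det(I+PM'^*M')}.
\end{equation}
Second, if $x$ is uniform on a product of complex unit balls, then for all $M$ and $y$,
\begin{equation}\label{eq:ball}
\PP(\|Mx-y\|\le C)\le \frac{C'}{\det(I+MM^*)} .
\end{equation}
Indeed, $x$ has bounded density and support, and the event confines its $m$-th singular coordinate to a disc of radius $C/s_m$.

\section{The Enhanced and the Depreciated Networks}\label{app:sandwich}
\begin{lemma}[Enhancement]\label{lem:up}
For large $\alpha$ and $T$, one can associate the following objects with all inputs satisfying $X_i([0,T])\le\alpha T$. The side information is $G=(G_i)$, where $G_i$ is a function of $X_i$. The integer arrays $U_{ji}$ are functions of $(G,X_i)$ and have a common shape determined by $G$. They have these properties.
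\begin{enumerate}
\item[(a)] $G$ takes at most $e^{O(L^2T)}$ values.
\item[(b)] For each sensor $j$ and set $\mathcal I$ of outlets, the pair $(G,\sum_{i\in\mathcal I}U_{ji})$ determines a bounded function $\tilde\lambda_j\ge1$ such that $\tilde\Lambda_j=\lambda_0+\sum_{i\notin\mathcal I}h_{ji}*X_i+\tilde\lambda_j$ satisfies
\begin{equation}\label{eq:bracket}
0\le\tilde\Lambda_j-\Lambda_j\le C\tilde\Lambda_j^{1/2}\quad\text{on }[0,T].
\end{equation}
\item[(c)] For a link matrix $H$, let $Z_H$ be the list of row sums obtained by replacing each entry $H_{ji}$ with $U_{ji}$. Let $H'$ be another link matrix on the same outlets, possibly zero. Given $G$ and $Z_{H'}$, the logarithm of the number of possible values of $Z_H$ is at most
$$T\Gamma\Big(F\binom{H}{H'}-F(H')+O(\epsilon)\Big).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Take $B$ from Lemma \ref{lem:sum}. Cover $[0,T]$ by $n$ consecutive blocks $I_b$ of length $B-1$. Let $I_b^+$ be $I_b$ together with the preceding unit interval. With $J=\lceil\epsilon^{-2}\rceil$, define
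$$m_{ib}=1+\lceil X_i(I_b^+)\rceil,\qquad M_b=\sum_im_{ib},\qquad N_b=\max(1,M_{b-2},\dots,M_{b-J}),$$
where the masses of non-existent blocks are zero. Then $\sum_bM_b\le C\alpha n$. The kernels are bounded below on $[1,(J+1)B]$, so
\begin{equation}\label{eq:floor}
1+\Lambda_j\ge cN_b\quad\text{on }I_b .
\end{equation}

On $I_b$, write $h_{ji}*X_i=p_{ji}+q_{ji}$, where $p_{ji}$ is the response to the $B$-periodic extension of $X_i|_{I_b^+}$. That is,
\begin{equation}\label{eq:fourier}
p_{ji}(t)=\sum_{k\in\mathbb Z}\hat h_{ji}(\omega_k)x_{ibk}e^{\ii\omega_kt},\qquad x_{ibk}=\frac1B\int_{I_b^+}e^{-\ii\omega_kt}X_i(dt).
\end{equation}

\emph{Side information.} The remainder $q_{ji}$ involves only delays of at least one. By Lemma \ref{lem:tail}, it is analytic on the $\frac14$-neighborhood of $I_b$ and bounded there by $\Theta_{ib}=\sum_{k\ge0}\gamma_k'm_{i,b-k}$. Here the $\gamma'_k\ge0$ do not depend on the inputs, $\sum_k\gamma_k'\le C$, and we may take $\gamma_0'\ge3$.

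Cut $I_b$ into pieces of length at most $1/4$. On a piece with midpoint $t_0$, expand $q_{ji}$ in powers of $4(t-t_0)$. The coefficients have modulus at most $\Theta_{ib}$, and $|4(t-t_0)|\le1/2$. So the first $O(\log\Theta_{ib})$ coefficients, rounded to integers, determine $q_{ji}$ within $2$.

Let $G_i$ consist of all the $m_{ib}$ and all these integers. There are $e^{O(Ln)}$ possible mass sequences. For each of them, the logarithm of the number of coefficient lists is $O(\sum_b\log^2\Theta_{ib})$. This is $O(nL^2)$ by Jensen's inequality, since $\sum_b\Theta_{ib}\le C\alpha n$. This proves (a).

\emph{Integer arrays.} Let $Q_b=\lceil C_0B\log^2(\alpha+M_b)\rceil$. By \eqref{eq:decay}, for a constant $C_0$ depending only on the network, the terms of \eqref{eq:fourier} with $|k|\ge Q_b$ contribute at most one. Put $\sigma_b=\sqrt{N_b}/Q_b$. For $0\le k<Q_b$, let $U_{ji}(b,k)$ be $\hat h_{ji}(\omega_k)x_{ibk}/\sigma_b$ with its real and imaginary parts rounded.

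The pair in (b) then gives an approximation of $\sum_{i\in\mathcal I}h_{ji}*X_i$ on $I_b$ with error at most $C_1\sqrt{N_b}$. Add $(C_1+1)\sqrt{N_b}$ to it to obtain $\tilde\lambda_j$. Then $1\le\tilde\Lambda_j-\Lambda_j\le C\sqrt{N_b}$, and \eqref{eq:floor} gives (b).

\emph{Counting.} Call the logarithm of the number of possibilities in a block its cost. Every block costs at most $C_2B\log^3(\alpha+M_b)$, where $C_2$ depends only on the network. We distinguish three kinds of blocks.

Blocks with $M_b>\alpha^{1+\epsilon}$ cost at most $CL^3\alpha^{-1-\epsilon}M_b$ each, and hence $O(T)$ in total.

Next take the blocks with $\alpha^\epsilon N_b<M_b\le\alpha^{1+\epsilon}$. Within any $J$ consecutive blocks, the masses of successive such blocks of equal parity grow by factors of at least $\alpha^\epsilon$. So there are at most $4/\epsilon$ of them among those $J$ blocks. They form a fraction $O(\epsilon)$ of all blocks and cost $O(\epsilon)T\Gamma$ in total.

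In each remaining block, the vector $(x_{ibk}/\sigma_b)_i$ has squared norm at most $M_b^2Q_b^2/N_b\le P:=\alpha^{1+3\epsilon}$. Let $x$ be the difference of two such vectors with the same value of $Z_{H'}(b,k)$. Then $\|\hat H_k'x\|\le C$, so $x^*\Sigma^{-1}x\le C$ for $\Sigma=(P^{-1}I+\hat H_k'^*\hat H_k')^{-1}$. The possible values of $Z_H(b,k)$ therefore lie within distance $C$ of a translate of the image of this ellipsoid under $\hat H_k$. Comparing volumes, their number is at most $C\det(I+\hat H_k\Sigma\hat H_k^*)$. By \eqref{eq:det} and Lemma \ref{lem:sum}, the block costs at most
$$B\Gamma\Big((1+3\epsilon)^3\Big[F\binom H{H'}-F(H')\Big]+o(1)\Big).$$
Since $nB\le(1+O(\epsilon))T$, part (c) follows.
\end{proof}

\begin{lemma}[Depreciation]\label{lem:low}
Let $B\in[1/(2\epsilon),2/\epsilon]$ and $P=\alpha/L^7$. In a symbol of duration $B+2$, using input densities in $[0,\alpha]$, the nodes can implement
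\begin{equation}\label{eq:lin}
y_{jk}=\sqrt P\sum_i\hat h_{ji}(\omega_k)x_{ik}+n_{jk},\qquad|x_{ik}|\le1,
\end{equation}
simultaneously for all $\omega_k\in[L^{3/2},2\omega^*]$. Conditionally on any past with input densities in $[0,\alpha]$, all the noise terms satisfy $|n_{jk}|\le1$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Let $Q=O(L^2)$ be the number of these frequencies. During the symbol interval $[-1,B+1]$, use the input density
$$\frac\alpha2+\frac\alpha{2Q}\sum_k\Re\big(x_{ik}e^{\ii\omega_kt}\big).$$
Let $n=\lceil L\rceil$, and let $\psi$ be the convolution of the indicator of $[0,B]$ with $n$ copies of the uniform density on $[0,1/n]$. Then $\psi$ is supported in $[0,B+1]$ and $|\psi^{(m)}|\le(2n)^m$ for $0\le m\le n$. Also $\hat\psi(0)=B$ and $\hat\psi(\omega_m)=0$ for $m\ne0$. Sensor $j$ computes $\int\psi(t)e^{-\ii\omega_kt}Y_j(dt)$.

On $[0,B+1]$, the intensity is $\lambda_0$ plus the periodic response plus a remainder $q$. The first two terms contribute exactly $\frac{\alpha B}{4Q}\sum_i\hat h_{ji}(\omega_k)x_{ik}$ to the mean. Lemma \ref{lem:tail} and Cauchy's estimates give $|q^{(m)}|\le C\alpha(4n)^m$ for $m\le n$. Integrating by parts $n$ times shows that $q$ contributes at most $C\alpha(6n/L^{3/2})^n=o(1)$.

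The intensity is $O(\alpha)$. By Bernstein's inequality, the statistic is within $L\sqrt\alpha$ of its mean except with probability $O(e^{-cL^2})$. Multiply it by $4Q\sqrt P/(\alpha B)=O(L^{-3/2}\alpha^{-1/2})$ and take a union bound over $j$ and $k$.
\end{proof}

For Remark \ref{rem:slot}, pad each symbol to a whole number of slots. Moving releases by at most $1/\alpha$ changes the intensities by $O(1)$, because the derivatives of the kernels are integrable by Lemma \ref{lem:tail}. Rounding the arrival times changes the mean of each statistic by $O(L^2)$. Both changes are negligible compared with $L\sqrt\alpha$.

Call a code for \eqref{eq:lin} \emph{robust} if all but a fraction $o(1)$ of the message tuples are decoded correctly for every noise with $|n_{jk}|\le1$.

\begin{lemma}\label{lem:outer}
Suppose that a robust code uses a fixed number $m$ of symbols, each of duration at most $B+2$, and that its non-trivial message sets $\mathcal W_\mu$ grow with $\alpha$. Then the rates $(1-o(1))\log|\mathcal W_\mu|/(m(B+2))$ are achievable on the Poisson network.
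\end{lemma}
\begin{proof}
Use the code repeatedly, adding independent uniform offsets, known to all nodes, to its messages. By Lemma \ref{lem:low}, each use fails with probability at most some $\theta=o(1)$, conditionally on the past. As the number of uses grows, the fraction of failures is below $2\theta$ with probability tending to one. Protect each message stream by a Gilbert--Varshamov code over $\mathcal W_\mu$ with relative distance $5\theta$ and rate $1-o(1)$. Finally fix the offsets that minimize the average error probability.
\end{proof}

In the lower bounds below, $P=\alpha/L^7$, the period $B$ is that of Lemma \ref{lem:sum}, and only good frequencies are used.

\section{Proof of Theorem \ref{thm:cut}}\label{app:cut}
\textbf{Lower bound:} Let $r\in\mathcal R_{\rm cut}$. Let $n_0$ be the number of nodes and fix $m>n_0+1$. Give message $\mu$ a set of size $\lfloor\exp((m-n_0-1)B\Gamma r_\mu)\rfloor$. By Lemma \ref{lem:outer}, it suffices to find a robust code with $m$ symbols and then let $m\to\infty$ and $\epsilon\to0$.

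Each node rounds the real and imaginary parts of its observations. Its \emph{record} consists of its own messages and its past rounded observations. For each node, symbol time and possible record, draw all the node's inputs independently and uniformly from the unit disc. A rounded observation equals the rounded noiseless term of \eqref{eq:lin} plus an offset in $\{-1,0,1\}$. There are $e^{O(L^2)}$ offset patterns for the entire code.

Fix two message tuples and two offset patterns, and run the network on both. Let $S_t$ be the set of nodes whose two records differ before symbol $t$, so that $S_1\subseteq\dots\subseteq S_{m+1}$. Given the earlier symbols, the nodes in $S_t$ send independent inputs in the two runs and the other nodes send equal inputs. If $S_{t+1}=S_t=S$, then $\|\sqrt P\hat H_{S,k}(x_k-x_k')\|\le C$ at every good $k$, where $x_k$ and $x'_k$ are the inputs of $S$. By \eqref{eq:ball} and Lemma \ref{lem:sum}, this has conditional probability at most $\exp(-B\Gamma(F(H_S)-o(1)))$.

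There are boundedly many chains $(S_t)$, and each has at least $m-n_0$ steps with $S_{t+1}=S_t$. So the probability that a set $V$ of nodes has equal final records in the two runs is at most
\begin{equation}\label{eq:coll}
\exp\Big(-(m-n_0)B\Gamma\min_{S\supseteq S_1,\ S\cap V=\emptyset}F(H_S)+o(\Gamma)\Big).
\end{equation}

\emph{Multicast.} A destination $v$ looks for a message tuple and an offset pattern that reproduce its record. For a given $S_1$, let $\bar r>0$ be the sum of the $r_\mu$ originating in $S_1$. There are at most $\exp((m-n_0-1)B\Gamma\bar r)$ competing tuples. With $V=\{v\}$, every $S$ in \eqref{eq:coll} has $F(H_S)\ge r(S)\ge\bar r$. The union bound over competitors and pairs of patterns is therefore $\exp(-B\Gamma\bar r+o(\Gamma))\to0$. Hence some choice of the maps is robust.

\emph{Broadcast.} Merge messages with the same destination $v$, and discard destinations with $r_v=0$. Let the source send an auxiliary index $w$ from a set of size $\lceil\exp(mB\Gamma\sum_vr_v)\rceil$. Let $Z_v(w)$ be the final record of $v$ when there is no noise. By \eqref{eq:coll} and Markov's inequality, we can fix the maps so that independent uniform indices $w,w'$ satisfy
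\begin{equation}\label{eq:coll2}
\PP\big(Z_v(w)=Z_v(w')\text{ for all }v\in V\big)\le\exp\Big(-(m-n_0)B\Gamma\sum_{v\in V}r_v+o(\Gamma)\Big)
\end{equation}
for every set $V$ of destinations.

Classify the indices by the residues modulo $3$ of all the rounded noiseless observations in the network, and keep the largest class. This multiplies the left side of \eqref{eq:coll2} by at most $e^{O(L^2)}$, so \eqref{eq:coll2} still holds. All nodes now know these residues and can correct offsets in $\{-1,0,1\}$. By induction over the symbols, the noisy run reproduces the noiseless one.

Destination $v$ applies an independent random function from its records to $\mathcal W_v$. For a fixed message tuple, let $\xi$ be the fraction of retained indices that yield this tuple. Then
$$\frac{\mathbb E\xi^2}{(\mathbb E\xi)^2}\le1+\sum_{V\ne\emptyset}\PP\big(Z_v(w)=Z_v(w')\text{ for all }v\in V\big)\prod_{v\in V}|\mathcal W_v|=1+o(1).$$
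Thus, for some choice of these functions, all but a fraction $o(1)$ of the tuples are produced by some index. The source sends such an index, and the code is robust.

\textbf{Upper bound:} Fix $S$ and apply Lemma \ref{lem:up} to the realized inputs, with $\mathcal I$ the set of outlets in $S$. The pair $\Xi=(G,Z_{H_S})$ takes at most $\exp(T\Gamma(F(H_S)+O(\epsilon)))$ values.

For each value $w$, define a law $\QQ_w$ as follows. Keep the same messages and encoders, but give each sensor $j$ outside $S$ the intensity $\tilde\Lambda_j$ of Lemma \ref{lem:up}(b), formed with the deterministic function $\tilde\lambda_j$ belonging to $w$. Under $\QQ_w$, the nodes outside $S$ are unaffected by those in $S$. So the event $\mathcal E$ of correct decoding has $\QQ_w(\mathcal E)\le e^{-TR(S)}$.

Put $\varrho_j=\Lambda_j/\tilde\Lambda_j$. With sums over the sensors outside $S$, the likelihood ratio is \cite[Ch.~VI]{Bremaud}
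$$\frac{d\PP}{d\QQ_w}=\exp\sum_j\Big(\int\log\varrho_j\,dY_j-\int(\varrho_j-1)\tilde\Lambda_j\,dt\Big).$$
The same expression with $\varrho_j^L$ in place of $\varrho_j$ is the terminal value of a non-negative local martingale. Hence
$$\mathbb E_{\QQ_w}\Big[\Big(\frac{d\PP}{d\QQ_w}\Big)^{L}\exp\Big(-\sum_j\int\tilde\Lambda_j\big(\varrho_j^L-1-L(\varrho_j-1)\big)dt\Big)\Big]\le1 .$$
On the event $\Xi=w$, \eqref{eq:bracket} gives $0\le\varrho_j\le1$. Each integrand is then at most $\frac12L^2\tilde\Lambda_j(1-\varrho_j)^2\le CL^2$. H\"older's inequality with exponent $L$ yields
$$\PP(\mathcal E,\ \Xi=w)\le e^{CLT}e^{-(1-1/L)TR(S)}.$$
Summing over $w$, with $\epsilon$ small compared with $\eta$, proves (a) and the converse part of (b).

\section{Proof of Theorem \ref{thm:hop}}\label{app:hop}
\textbf{Lower bound:} At a good frequency, let $M_u$ be the $d\times d$ transfer matrix from the outlets $o(u,1),\dots,o(u,d)$ to the receivers, and let $\Delta_u$ be its diagonal part. In each row the diagonal entry is strictly the shortest. By \eqref{eq:AH}, $\Delta_u^{-1}M_u=I+o(1)$. So for symbols $|s_{uv}|\le1$, the input $\frac12M_u^{-1}\Delta_u(s_{u1},\dots,s_{ud})^{\mathsf T}$ is admissible in \eqref{eq:lin}. Receiver $v$ observes
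$$\tfrac12\sqrt P\sum_u\hat h_{v,o(u,v)}(\omega_k)s_{uv}+n_{vk}.$$
These are $d$ MACs with separate inputs. Apply the multicast code of Appendix \ref{app:cut} to each, with $P/4$ in place of $P$.

\textbf{Upper bound:} Apply Theorem \ref{thm:cut}(a) to the set consisting of the transmitters in $S$ and all receivers other than $v$. Its matrix is a single row, whose value is $\max_{u\in S}\ell_{v,o(u,v)}^{-2}$.

\section{Proof of Theorem \ref{thm:ic}}\label{app:ic}
\textbf{Lower bound:} We use one symbol. Split the message of user $u$ into a common and a private part, of sizes $\lfloor e^{(1-\epsilon)B\Gamma c_u}\rfloor$ and $\lfloor e^{(1-\epsilon)B\Gamma(r_u-c_u)}\rfloor$. At each good frequency, whose index we suppress, the user sends
$$\tfrac12\big(x_u^c+P^{-1/2}\Sigma_u^{1/2}x_u^p\big),\qquad\Sigma_u=(P^{-1}I+\hat H_{vu}^*\hat H_{vu})^{-1}.$$
The vectors $x_u^c$ and $x_u^p$ are drawn independently and uniformly from the unit ball. The first is indexed by the common part and the second by the whole message. Since $\|\hat H_{vu}\Sigma_u^{1/2}\|\le1$, the private signal is bounded at the other receiver.

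Receiver $u$ looks for its own message and a common part of user $v$ that explain its observations up to this bounded interference and the noise. An error requires a competitor with a wrong own message whose signal is within a constant of the true one at every good frequency. There are four types of competitor:
$$\begin{array}{l|l|l|l}
\text{fresh codewords}&\text{count}&\text{determinant in \eqref{eq:ball}}&\text{exponent}\\\hline
x_u^p&r_u-c_u&\det(I+\hat H_{uu}\Sigma_u\hat H_{uu}^*)&a_u\\
x_u^c,\ x_u^p&r_u&\det(I+P\hat H_{uu}\hat H_{uu}^*)&b_u\\
x_u^p,\ x_v^c&r_u-c_u+c_v&\det(I+\hat H_{uu}\Sigma_u\hat H_{uu}^*+P\hat H_{uv}\hat H_{uv}^*)&e_u\\
x_u^c,\ x_u^p,\ x_v^c&r_u+c_v&\det(I+P\hat H_{uu}\hat H_{uu}^*+P\hat H_{uv}\hat H_{uv}^*)&g_u
\end{array}$$
A type has at most $\exp((1-\epsilon)B\Gamma\cdot\text{count})$ competitors, and none if its count is zero. By \eqref{eq:det}, \eqref{eq:ball} and Lemma \ref{lem:sum}, each is confusable with probability at most $\exp(-B\Gamma\cdot\text{exponent}+o(\Gamma))$. Under \eqref{eq:HK} the union bound tends to zero, and Lemma \ref{lem:outer} applies.

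\textbf{Upper bound:} Let $W_1,W_2$ be the messages, with rates $\Gamma r_1,\Gamma r_2$. In the notation of Lemma \ref{lem:up}, put
$$V_u=Z_{H_{vu}},\qquad O_u=Z_{H_{uu}},\qquad Z_u=O_u+V_v .$$
The pair $(G,Z_u)$ determines intensities $\tilde\Lambda_j$ satisfying \eqref{eq:bracket} at the sensors of receiver $u$. Let $Y^{(u)}$ be the observation of this receiver. Bounding mutual information by the divergence from the Poisson law with these intensities gives
$$I(W_1,W_2;Y^{(u)}\mid G,Z_u)\le\sum_j\mathbb E\int\frac{(\Lambda_j-\tilde\Lambda_j)^2}{\tilde\Lambda_j}\,dt\le CT.$$
By Fano's inequality and Lemma \ref{lem:up}(a), for large $T$,
$$T\Gamma r_u\le I(W_u;Z_u|G)+O(L^2T).$$

Each $G_i$ depends on one message only, so $W_1$ and $W_2$ are independent given $G$. Let $\Ent$ denote entropy conditioned on $G$. Then $I(W_u;Z_u|G)=\Ent(Z_u)-\Ent(V_v)$, and also $I(W_u;Z_u|G)\le\Ent(O_u)$. Put $c_u=\Ent(V_u)/(T\Gamma)$. Since $V_u$ is a function of $(G,W_u)$, we have $0\le c_u\le r_u$.

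Up to terms $O(\epsilon)T\Gamma$, Lemma \ref{lem:up}(c) gives
\begin{align*}
\Ent(O_u)&\le\Ent(V_u)+\Ent(O_u|V_u)\le T\Gamma(c_u+a_u),&\Ent(O_u)&\le T\Gamma b_u,\\
\Ent(Z_u)&\le\Ent(V_u)+\Ent(Z_u|V_u)\le T\Gamma(c_u+e_u),&\Ent(Z_u)&\le T\Gamma g_u .
\end{align*}
These yield the four inequalities \eqref{eq:HK} up to $O(\epsilon)$. By compactness, every limit point of the normalized achievable rates satisfies \eqref{eq:HK}.

\section{Proof of Theorem \ref{thm:half}}\label{app:half}
\textbf{Lower bound:} Let $\mathcal B_n$ be the set of monomials in the cross functions $H_{vu}$, $v\ne u$, with all exponents less than $n$. Put $m=|\mathcal B_n|+|\mathcal B_{n+1}|$. For a small $\eta>0$, let $\theta_t=1+t\eta$ for $1\le t\le m$. Use $m$ symbols, the $t$-th with period $B/\theta_t^2$. Its $k$-th frequency is $\theta_t^2\omega_k$, where the gains are $H_{vu}(\theta_tz)$ with $z=\sqrt{\ii\omega_k}$.

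At this frequency, user $u$ sends
$$c\sum_{\phi\in\mathcal B_n}s_{u,\phi}\,\phi(\theta_tz)e^{\ell(\phi)z},$$
where the data $|s_{u,\phi}|\le1$ depend on $k$ but not on $t$. By \eqref{eq:PL}, this is admissible for a small constant $c>0$.

For receiver $v$, consider the square matrix
$$\Psi_v(z)=\big[\psi(\theta_tz)e^{\ell(\psi)z}\big],\qquad1\le t\le m,\quad\psi\in H_{vv}\mathcal B_n\cup\mathcal B_{n+1}.$$
The $m$ observations of $v$ equal $\sqrt P\,\Psi_v(z)\xi$ plus noise. All interference enters the coordinates of $\xi$ indexed by $\mathcal B_{n+1}$. The coordinate indexed by $H_{vv}\phi$ is $cs_{v,\phi}e^{-\ell_{vv}z}$.

The entries of $\Psi_v$ belong to $\mathcal A$ and have lengths $t\eta\,\ell(\psi)$. By rational independence, the numbers $\ell(\psi)$ are distinct. The strict rearrangement inequality then shows that $\det\Psi_v$ has a unique shortest term. Hence $\ell(\det\Psi_v)\le C_n\eta$, where $C_n$ does not depend on $\eta$. Include these determinants in the definition of $E$. The entries of $\Psi_v$ are bounded and $|z|=O(L)$, so $\|\Psi_v^{-1}\|\le\alpha^{C_n'\eta}$ at good frequencies.

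Receiver $v$ therefore recovers each $s_{v,\phi}$ within $\alpha^{-1/2+C_n'\eta+o(1)}e^{\ell_{vv}\sqrt{\omega_k/2}}$. A square grid in the unit disc then conveys
$$\big((1-2C_n'\eta)L-\ell_{vv}\sqrt{2\omega_k}\big)^+-o(L)$$
nats without error. Sum over the good $k$ as in Lemma \ref{lem:sum} and apply Lemma \ref{lem:outer}. The normalized rate of user $v$ tends to at least
$$\frac{|\mathcal B_n|}{m}\cdot\frac{(1-2C_n'\eta)^3}{1+2\epsilon}\,\ell_{vv}^{-2}.$$
Let $\eta\to0$ and $\epsilon\to0$, and then $n\to\infty$. Since $|\mathcal B_n|/m\to1/2$, part (a) follows.

\textbf{Upper bound:} The rates of any two users $u,v$ are achievable in the two-user channel with the same four kernels. Indeed, each of the two receivers can simulate the counts due to the remaining users. Adding $r_u-c_u\le a_u$ and $r_v+c_u\le g_v$ in Theorem \ref{thm:ic} shows that every limit point of normalized rates satisfies
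\begin{equation}\label{eq:pair}
r_u+r_v\le(\ell_{uu}^{-2}-\ell_{vu}^{-2})^++\max(\ell_{vv}^{-2},\ell_{vu}^{-2}).
\end{equation}

Let $\eta=K^{-1/5}$. We may assume that $K$ is large, since $r_v\le\ell_-^{-2}$ for every $v$. Divide the range of the pairs $(\zeta_v,\ell_{vv})$ into $O(\eta^{-4})$ cells of diameter $\eta$, and pair the users within each cell. For paired users, $\ell_{uu}$, $\ell_{vv}$ and $\ell_{vu}$ differ by at most $2\eta$. So the right side of \eqref{eq:pair} is at most $\frac12(\ell_{uu}^{-2}+\ell_{vv}^{-2})+O(\eta)$. At most one user per cell is left unpaired. Summing over all users gives
$$\sum_vr_v\le\frac12\sum_v\ell_{vv}^{-2}+O(K\eta+\eta^{-4}),$$
which is part (b).

\end{document}
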